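# STRONGLY EFFICIENT ESTIMATION OF THE MULTIVARIATE NORMAL TAIL AT LEADING-ORDER COST $d^{13/6+\eta}\varepsilon^{-2}$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We estimate the probability that a nondegenerate $d$-dimensional normal vector exceeds a threshold in every coordinate. Given an approximate solution of one convex program, our estimator is exactly unbiased and has relative variance at most $\varepsilon^2$. For any fixed $\eta>0$, its expected cost in real arithmetic is $\mathcal O(d^{13/6+\eta}\varepsilon^{-2})$ plus a polynomial in $d$. Neither term depends on the covariance matrix or the threshold. The construction combines a moment-constrained annealing path, fast rectangular matrix multiplication, and an over-relaxed Gibbs sampler for probit densities. For this sampler we prove a dimension-free square-root acceleration.

## 1 INTRODUCTION

In one dimension, Mills' ratio describes the normal tail with vanishing relative error. The multivariate tail

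$$\ell=\mathbb P(Y\ge l),\qquad Y\sim \mathsf N(0,\Sigma),\quad l\in\mathbb R^d,\quad \Sigma\succ0,\tag{1}$$

is harder. Its asymptotics depend on which constraints are active in a quadratic program, and they can involve another orthant probability (Hashorva and Hüsler 2003).

Botev, Mackinlay, and Chen (2017, Theorem 2) estimate (1) by shifting the mean to the solution of that program. They prove logarithmic efficiency when $\Sigma$ is fixed and $l=l(\gamma)$ diverges with an eventually constant active set. Their relative variance grows like the product of the active Lagrange multipliers. For fixed $\Sigma$ and $l=\gamma l_0$ with $l_0>0$, minimax tilting has bounded relative error, which vanishes under a nondegeneracy condition (Botev 2017). Ahn and Zheng (2023) obtain bounded relative error for convex rare-event sets. These are asymptotic statements in a fixed dimension.

Bounds that are polynomial in $d$ come from log-concave integration. Up to logarithms, $d^3\varepsilon^{-2}$ evaluations of the integrand give relative error $\varepsilon$ with high probability (Cousins and Vempala 2018, Kook and Vempala 2024, Liu et al. 2026). For the related problem of the volume of a polytope with $\mathcal O(d)$ facets, Lee and Vempala (2018) use about $d^{5/3}\varepsilon^{-2}$ linear solves. Gu et al. (2026) draw one point from such a polytope at the cost of about $d$ matrix multiplications. We know of no published bound for (1) in which the coefficient of $\varepsilon^{-2}$ is below $d^3$.

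Theorem 1 below lowers this coefficient to $d^{13/6+\eta}$ arithmetic operations, with an unbiased estimator and no restriction on $\Sigma\succ0$ or $l$. For comparison, one draw from $\mathsf N(0,\Sigma)$ using a dense Cholesky factor takes order $d^2$ operations. Our cost also contains an additive polynomial in $d$ of large degree, so the gain in $d$ concerns the high-accuracy regime.

In place of the solution of the quadratic program, the estimator takes as input a vector $x>0$ with

$$g_k\stackrel{\rm def}{=}x_k\big(\Sigma^{-1}(x+l)\big)_k\in[1/2,2],\qquad k=1,\dots,d.\tag{2}$$

Such a vector always exists. The minimizer of $\frac12(x+l)^\top\Sigma^{-1}(x+l)-\sum_k\ln x_k$, which lies on the central path of the same program, has $g=\mathbf 1$. As in the rare-event results above, this deterministic optimization is not counted in the cost. We charge one operation for arithmetic, comparison, rounding, a uniform variate, or an evaluation of $\sqrt{\cdot}$, $\exp$, $\ln$, $\Phi$ or $\Phi^{-1}$.

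Here $\phi$, $\Phi$ and $\overline\Phi$ are the standard normal density, distribution function and tail. The letter $C$ denotes absolute constants, $\mathrm{poly}(d)$ denotes a bound of the form $(2d)^C$, and $\langle A,B\rangle=\mathrm{tr}(AB)$ for symmetric matrices. We put $L=4\ln(2d)$ and $r=-\ln\Phi$, so that $d\,r(L)\le1/10$.

Section 2 proves inequalities for the normal tail that hold at every threshold. Section 3 constructs the estimator and proves the main theorem. Section 4 analyzes the two samplers that the estimator uses, and Section 5 concludes.

## 2 NON-ASYMPTOTIC BEHAVIOR OF THE MULTIVARIATE NORMAL TAIL

We use five known facts. The Poincaré constant $C_P(\nu)$ is the least constant such that $\mathrm{Var}_\nu f\le C_P(\nu)\,\mathbb E_\nu|\nabla f|^2$ for all smooth $f$.

- **(F1)** Marginals of log-concave functions are log-concave (Prékopa 1973).
- **(F2)** Let $X$ be real with a log-concave density. If $\mathbb P(|X|\le t)\ge2/3$, then $\mathbb E e^{|X|/(Ct)}\le2$ (Borell 1974). In particular, $\mathbb EX^2\le C(\mathbb E|X|)^2$. If $X\ge0$ and its density at $0$ is $p$, then $p\,\mathbb EX\le1$ and $\mathrm{Var}X\le(\mathbb EX)^2$ (Barlow and Proschan 1975).
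- **(F3)** Under a density $e^{-U}$ with $\nabla^2U\succ0$, we have $\mathrm{Var}f\le\mathbb E[\nabla f^\top(\nabla^2U)^{-1}\nabla f]$ (Brascamp and Lieb 1976).
- **(F4)** A log-concave law $\nu$ on $\mathbb R^d$ has $C_P(\nu)\le CL\|\mathrm{Cov}(\nu)\|$ (Klartag 2023).
- **(F5)** The quadratic Wasserstein distance satisfies $W_2^2(\nu',\nu)\le2C_P(\nu)\mathrm{Var}_\nu(\mathrm d\nu'/\mathrm d\nu)$ (Liu 2020).

The substitution $Y_k=l_k+x_ky_k$ gives $\ell=\int_{y>0}\varphi_0(y)\,\mathrm dy$, where

$$\varphi_0(y)=\varphi_0(\mathbf 1)\exp\Big(-g^\top(y-\mathbf 1)-\tfrac12(y-\mathbf 1)^\top H(y-\mathbf 1)\Big),\qquad H=\mathrm{diag}(x)\,\Sigma^{-1}\mathrm{diag}(x).$$

Let $\varrho=Cd^2$ with $C$ large. Split $\ell=\ell_{\rm in}+\ell_{\rm out}$ according to whether $|y-\mathbf 1|<\varrho$ or not.

**Lemma 1 (Remote Part)** There is an unbiased estimator of $\ell_{\rm out}$ that costs $\mathcal O(d^3)$ and takes values in $[0,2e^{-\varrho/4}\ell]$.

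*Proof.* Let $q_t$ be the $\mathsf N(\mathbf 1,(H+t^{-2}I)^{-1})$ density. Then

$$\frac{\varphi_0(y)}{q_t(y)}=\frac{\varphi_0(\mathbf 1)(2\pi)^{d/2}}{\det(H+t^{-2}I)^{1/2}}\exp\Big(-g^\top(y-\mathbf 1)+\frac{|y-\mathbf 1|^2}{2t^2}\Big).$$

For $t=(2d)^{-1/2}$, the ball $|y-\mathbf 1|<1$ has $q_t$-probability at least $1/2$. Hence

$$\ell\ge\tfrac12\varphi_0(\mathbf 1)(2\pi)^{d/2}\det(H+I)^{-1/2}(2d)^{-d/2}e^{-2\sqrt d}.$$

Now let $t\ge\varrho$ and $S_t=\{y>0:t\le|y-\mathbf 1|<2t\}$. On $S_t$ we have $g^\top(y-\mathbf 1)\ge t/2-3d$, so $\varphi_0/q_t\le\ell\, e^{Cd\ln t-t/2}\le\ell e^{-t/4}$. Choose $i\ge0$ with probability $2^{-i-1}$, put $t=2^i\varrho$, draw $y\sim q_t$, and return $2^{i+1}\mathbb I\{y\in S_t\}\varphi_0(y)/q_t(y)$. □

To treat $\ell_{\rm in}$, define

$$\varphi(y)=\varphi_0(y)\,e^{-|y-\mathbf 1|^2/(2\varrho^2)},\qquad Z_*=\int_{y>0}\varphi\le\ell,\qquad \pi_*=\varphi\,\mathbb I\{y>0\}/Z_*.$$

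Let $\bar y$ and $\Gamma_*$ be the mean and covariance of $\pi_*$. Let $p_k$ be the marginal density of $y_k$ at $0$. By (F2), $p_k^2\,\Gamma_{*,kk}\le1$.

**Lemma 2 (Boundary Densities)** We have $\sum_kp_k+\frac12\sum_k\bar y_k\le3d$. Moreover, for independent random or constant thresholds $B_1,\dots,B_d$,

$$\int_{\mathbb R^d}\varphi(y)\prod_k\mathbb P(B_k\le y_k)\,\mathrm dy\le Z_*\prod_k\mathbb Ee^{-p_kB_k}.\tag{3}$$

*Proof.* The divergence theorem for $(y-\mathbf 1)\varphi(y)$ on the orthant gives $\sum_kp_k\le d-g^\top(\bar y-\mathbf 1)$. The first claim now follows from (2). By (F1), $b\mapsto\ln\int_{y\ge b}\varphi$ is concave, and its gradient at $0$ is $-p$. Thus $\int_{y\ge b}\varphi\le Z_*e^{-p^\top b}$ for every $b\in\mathbb R^d$. Averaging over $b=B$ gives (3). □

We will apply (3) to $\Phi(L+\beta y_k/\sigma_k)=\mathbb P(B_k\le y_k)$, where $\beta,\sigma_k>0$ and $B_k=\sigma_k(\xi_k-L)/\beta$ with $\xi_k\sim\mathsf N(0,1)$. In that case

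$$\ln\mathbb Ee^{-p_kB_k}=Lz_k+z_k^2/2,\qquad z_k=p_k\sigma_k/\beta.\tag{4}$$

Each $p_ky_k$ has variance at most one, so a signed sum of these variables has standard deviation at most $d$. The next lemma improves on this.

**Lemma 3 (Boundary Fluctuations)** For any signs $\epsilon_k$, the standard deviation of $\sum_k\epsilon_kp_ky_k$ under $\pi_*$ is at most $CLd^{2/3}$.

*Proof.* It suffices to treat $S(y)=\sum_{k\in A}p_ky_k$ for a nonempty set $A$. Let $\pi'$ be $\pi_*$ conditioned on $S$ lying below its median. Apply (F4) and (F5) in isotropic coordinates. They give $X\sim\pi_*$ and $X'\sim\pi'$ whose difference $v=X-X'$ satisfies $\mathbb E[v^\top\Gamma_*^{-1}v]\le CL$. By (F2),

$$\sqrt{\mathrm{Var}\,S}\le C\,\mathbb E|S(X)-\mathrm{med}\,S|=C\,\mathbb E[S(X)-S(X')]\le C\sum_kp_k\,\mathbb Ev_k^+.\tag{5}$$

We smooth $v$ with Gaussian noise, as in PAC-Bayesian arguments (Catoni 2007). Put $\tau=d^{-1/3}$ and $t_k=\tau L\sqrt{\Gamma_{*,kk}}$. Let $\zeta$ be an independent $\mathsf N(0,\tau^2\Gamma_*)$ vector conditioned on $|\zeta_k|\le t_k$ for all $k$. This event is symmetric and has probability at least $1/2$. Put $V=v+\zeta$. Comparing the law of $V$ given $(X,X')$ with $\mathsf N(0,\tau^2\Gamma_*)$ bounds the mutual information:

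$$I(X;V)\le\ln2+\frac{\mathbb E[v^\top\Gamma_*^{-1}v]}{2\tau^2}\le CLd^{2/3}.$$

Define $b_k=(V_k-t_k)^+$. Since $X,X'\ge0$, we have $b_k\le v_k^+\le X_k$. Given $V$, the law of $X$ is therefore carried by $\{y\ge b\}$. By (3), this set has $\pi_*$-probability at most $e^{-p^\top b}$. It follows that $I(X;V)\ge\mathbb E[p^\top b]$. Finally $v_k^+\le b_k+2t_k$, so the sum in (5) is at most $I(X;V)+2\tau Ld\le CLd^{2/3}$. □

## 3 STRONGLY EFFICIENT ESTIMATION OF THE GAUSSIAN TAIL

We replace each indicator $\mathbb I\{y_k>0\}$ by $\Phi(L+\beta y_k/\sigma_k)$ and increase $\beta$ from zero. Up to logarithms, one doubling of $\beta\ge1$ will need $d^{7/6}/\beta$ effective samples, and each sample will need $\beta$ matrix-vector products.

We first choose the widths $\sigma_k$. Let $\hat y\ge0$ and $\hat\Gamma$ be the sample mean and covariance of pilot draws from $\pi_*$. Call the pilot *accurate* if

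$$\tfrac12\Gamma_*\preceq\hat\Gamma\preceq2\Gamma_*,\qquad(\hat y-\bar y)^\top\Gamma_*^{-1}(\hat y-\bar y)\le1.\tag{6}$$

For a large absolute constant $C_0\ge8$, define

$$\Gamma=C_0\hat\Gamma+d^{-2}I=FF^\top,\qquad T(y)=F^{-1}(y-\hat y)(y-\hat y)^\top F^{-\top}.$$

An accurate pilot has $\mathbb E_{\pi_*}T\preceq(4/C_0)I$. Next, maximize $\sum_k\ln a_k$ subject to $\mathrm{diag}(a)\preceq\Gamma^{-1}$. Take a feasible $a$ whose value is within one of the optimum, and set $\sigma_k=a_k^{-1/2}$.

**Lemma 4 (Widths)** We have $\Gamma\preceq\mathrm{diag}(\sigma_k^2)$ and $\sigma_k^2\le e^2d\,\Gamma_{kk}$. If the pilot is accurate, then $\sum_kp_k\sigma_k\le P$, where $P\stackrel{\rm def}{=}C_1Ld^{7/6}\ge d$ for an absolute constant $C_1$.

*Proof.* The first claim is feasibility. Let $a^*$ be the optimum. The optimality conditions give $M\succeq0$ with $M_{kk}=1/a_k^*$ and $\mathrm{tr}(M\Gamma^{-1})=d$. Hence $M\preceq d\,\Gamma$, and the ratios $t_k=a_k/a_k^*$ have sum at most $d$. Therefore $\sum_k(t_k-1-\ln t_k)\le1$, which forces $t_k\ge e^{-2}$ and $\sigma_k^2\le e^2M_{kk}$.

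By Lemma 3, (6) and $|p|\le3d$, every vector $u=(\epsilon_kp_k)_k$ has $|F^\top u|\le CLd^{2/3}$. Thus $\sum_kp_k|v_k|\le CLd^{2/3}|F^{-1}v|$ for all $v$. Take expectations with $v\sim\mathsf N(0,M)$, for which $\mathbb E|v_k|=\sqrt{2M_{kk}/\pi}$ and $\mathbb E|F^{-1}v|\le\sqrt d$. □

Softening the constraints can inflate the covariance and slow the sampler. We prevent this with a regularized information projection onto a moment constraint (Csiszár 1975). For $0\le\beta\le\bar\beta\stackrel{\rm def}{=}20LP$ and $Q\succeq0$, let

$$R_\beta(y)=\sum_kr(L+\beta y_k/\sigma_k),\qquad f_{\beta,Q}=\varphi\,\exp\big(-R_\beta-\langle Q,T-I\rangle\big),\qquad Z(\beta,Q)=\int_{\mathbb R^d}f_{\beta,Q}.$$

Write $\mathbb E_{\beta,Q}$ for expectation under $f_{\beta,Q}/Z(\beta,Q)$. Let $Q(\beta)$ attain

$$\Psi(\beta)=\min_{Q\succeq0}\Big\{\ln Z(\beta,Q)+\frac{\|Q\|_F^2}{2d}\Big\}.\tag{7}$$

The objective is strongly convex, and its optimality condition is

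$$\big\langle Q'-Q(\beta),\ I-\mathbb E_{\beta,Q(\beta)}T+Q(\beta)/d\big\rangle\ge0\quad\text{for all }Q'\succeq0.\tag{8}$$

**Lemma 5 (Annealing Path)** Suppose the pilot is accurate, and take moments at $(\beta,Q(\beta))$. Then:

(a) $\mathrm{tr}\,Q(\beta)\le C_2Ld$ and $\mathbb ET\preceq CL\,I$;

(b) $\mathrm{Var}(\partial_\beta R_\beta)\le CL^7P/(1+\beta)^3$;

(c) $Q(\bar\beta)=0$ and $Z(\bar\beta,0)\le2Z_*$.

*Proof.* We first show that

$$\tfrac12\mathrm{tr}\,Q(\beta)-\tfrac1{10}\le\Psi(\beta)-\ln Z_*\le CL\min\{d,P/\beta\}.\tag{9}$$

For the lower bound, restrict the integral to $y>0$, where $R_\beta\le1/10$, and apply Jensen's inequality under $\pi_*$.

For the upper bound, let $A=\{k:z_k>1\}$, with $z_k$ as in (4) and $z_k=\infty$ if $\beta=0$. Test (7) with $Q=\sum_{k\in A}F^\top e_ke_k^\top F/\Gamma_{kk}$. This matrix has trace $|A|$, so $\|Q\|_F^2/(2d)\le|A|/2$. For $k\in A$, the $k$-th factor of $f_{\beta,Q}/\varphi$ is at most

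$$e^{1-(y_k-\hat y_k)^2/\Gamma_{kk}}\le e\,\mathbb P(B_k\le y_k),\qquad B_k=\hat y_k-\sqrt{\Gamma_{kk}E_k},$$

where $E_k$ is standard exponential. Since $\hat y_k\ge0$ and $p_k^2\Gamma_{kk}\le C$, we have $\mathbb Ee^{-p_kB_k}\le C$. For $k\notin A$ use (4). Then (3) gives $\Psi(\beta)-\ln Z_*\le CL\sum_k\min\{1,z_k\}$, and Lemma 4 completes (9).

(a) The trace bound follows from (9). Condition (8) then gives $\mathbb ET\preceq I+Q(\beta)/d\preceq CL\,I$.

(b) Write $Q=Q(\beta)$ and $Q'=Q(\beta/2)$. Jensen's inequality and (8) give

$$\ln\frac{Z(\beta/2,Q')}{Z(\beta,Q)}\ge\mathbb E[R_\beta-R_{\beta/2}]+\langle Q'-Q,I-\mathbb ET\rangle\ge\mathbb E[R_\beta-R_{\beta/2}]+\frac{\|Q\|_F^2-\|Q'\|_F^2}{2d}.$$

That is, $\mathbb E[R_\beta-R_{\beta/2}]\le\Psi(\beta/2)-\Psi(\beta)$. Convexity of $r$ gives $R_{\beta/2}\le\frac12R_\beta+\frac12d\,r(L)$. Together with (9) and $\beta\le\bar\beta$, this yields

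$$\mathbb ER_\beta+d\,r(L)\le CLP/(1+\beta).\tag{10}$$

Put $u_k=L+\beta y_k/\sigma_k$. The derivative of $\partial_\beta R_\beta$ with respect to $y_k/\sigma_k$ is $\psi(u_k)$, where $\psi(u)=r'(u)+(u-L)r''(u)$. We have $0<r''\le1$, and Mills' ratio gives the following orders of magnitude:

- for $u\le0$: $r\asymp1+u^2$, $|r'|\asymp1+|u|$ and $r''\asymp1$;
- for $u\ge0$: $r\asymp\phi(u)/(1+u)$, $|r'|\asymp\phi(u)$ and $r''\asymp(1+u)\phi(u)$.

Considering $u\le0$, $0\le u\le L$ and $u\ge L$ in turn, we obtain

$$\psi^2/r''\le2r'^2/r''+2(u-L)^2r''\le CL^4\big(r(u)+r(L)\big).$$

By (10), $\Xi\stackrel{\rm def}{=}\sum_k\mathbb E[\psi^2(u_k)/r''(u_k)]\le CL^5P/(1+\beta)$. Now (F3) bounds the variance in (b) by $\Xi/\beta^2$. Also, by (a), Lemma 4 and (F4), the vector $(y_k/\sigma_k)_k$ has Poincaré constant at most $CL^2$. Since $r''\le1$, the same variance is at most $CL^2\Xi$. The two bounds prove (b).

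(c) By (3) and (4), $Z(\bar\beta,0)\le e^{1/10}Z_*$. So the law with parameters $(\bar\beta,0)$ dominates $e^{-1/5}\pi_*$. For a unit vector $v$, the event $v^\top Tv\le40/C_0$ has $\pi_*$-probability at least $0.9$, and hence probability above $2/3$ under that law. By (F2), $\mathbb E_{\bar\beta,0}T\preceq(C/C_0)I$ with $C$ independent of $C_0$. For large $C_0$, the matrix $Q=0$ therefore satisfies (8). □

We now discretize the path. Let $\mathcal Q=\{Q\succeq0:\mathrm{tr}\,Q\le C_2Ld\}$. Call the pilot *admissible* if $|\hat y|\le12d$ and $\mathrm{tr}\,\hat\Gamma\le72d^2$. This can be checked, and it follows from accuracy by Lemma 2 and (F2).

For an admissible pilot and $Q\in\mathcal Q$, the potential $-\ln f_{\beta,Q}$ is $\varrho^{-2}$-strongly convex. Its gradient at $\mathbf 1$ is at most $\mathrm{poly}(d)$, whatever $H$ is. Hence $\mathbb E_{\beta,Q}e^{|y|^2/\mathrm{poly}(d)}\le2$. The first two derivatives of the potential in $(\beta,Q)$ are bounded by $\mathrm{poly}(d)(1+|y|^2)$.

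Consider a parameter increment $(t,\Delta)$ of norm $\delta\le1/\mathrm{poly}(d)$. Put $w=f_{\beta+t,Q+\Delta}/f_{\beta,Q}$ and $X=t\,\partial_\beta R_\beta+\langle\Delta,T\rangle$. Taylor's formula and the preceding bounds give, in $L^2$ of the law at $(\beta,Q)$,

$$\big\|w/\mathbb Ew-1+X-\mathbb EX\big\|_2\le\mathrm{poly}(d)\,\delta^2.\tag{11}$$

In particular, $\mathbb E_{\beta,Q}T$ is $\mathrm{poly}(d)$-Lipschitz in $(\beta,Q)$.

Let $h=\bar\beta/n$ and $\beta_j=jh$, where $n$ is a sufficiently large fixed power of $2d$. Given $Q_0,\dots,Q_{n-1}\in\mathcal Q$ and $Q_n=0$, write $f_j=f_{\beta_j,Q_j}$, $Z_j=\int f_j$ and $\pi_j=f_j/Z_j$. For $j<n$, let $w_j=f_{j+1}/f_j$, and let $\chi_j^2$ be its relative variance under $\pi_j$.

**Lemma 6 (Discrete Path)** Suppose the pilot is accurate and $\|Q_j-Q(\beta_j)\|_F\le h^2$ for all $j$. Then

$$\|Q_{j+1}-Q_j\|_F\le\mathrm{poly}(d)\,h,\qquad\mathbb E_{\pi_j}T\preceq CL\,I,\qquad\chi_j^2\le\frac{CL^7Ph^2}{(1+\beta_j)^3},\tag{12}$$

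where the polynomial does not depend on $n$.

*Proof.* Let $\beta=\beta_j$, $Q=Q(\beta)$ and $\Delta=Q(\beta+h)-Q$. Adding (8) at $\beta$ and at $\beta+h$ gives

$$\|\Delta\|_F^2/d\le\big\langle\Delta,\ \mathbb E_{\beta+h,Q+\Delta}T-\mathbb E_{\beta,Q}T\big\rangle.\tag{13}$$

Since $\ln Z$ is convex in $Q$, the right side is at most $\langle\Delta,\mathbb E_{\beta+h,Q}T-\mathbb E_{\beta,Q}T\rangle$. Thus $\|\Delta\|_F\le\mathrm{poly}(d)h$.

Put $X=h\,\partial_\beta R_\beta+\langle\Delta,T\rangle$. The right side of (13) is nonnegative, so (11) gives $\mathrm{Cov}(\langle\Delta,T\rangle,X)\le\mathrm{poly}(d)h^3$. Consequently

$$\mathrm{Var}X=h^2\mathrm{Var}(\partial_\beta R_\beta)+2\,\mathrm{Cov}(\langle\Delta,T\rangle,X)-\mathrm{Var}\langle\Delta,T\rangle\le h^2\mathrm{Var}(\partial_\beta R_\beta)+\mathrm{poly}(d)h^3.$$

Replacing the exact minimizers by $Q_j$ and $Q_{j+1}$ changes $X$, and the relative density of the underlying law, by $\mathrm{poly}(d)h^2$ in $L^2$. By (11), $\chi_j^2\le\mathrm{Var}X+\mathrm{poly}(d)h^3$. For $n$ large enough, Lemma 5 now gives (12). □

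Complete the sequence of weights with

$$w_n=\varphi_0\,\mathbb I\{y>0,\ |y-\mathbf 1|<\varrho\}/f_n\le e^{1/2+1/10}<2.$$

Our estimator is

$$\hat\ell=Z_0\prod_{j=0}^n\bar w_j+\hat\ell_{\rm out}.\tag{14}$$

Here $Z_0$ is an explicit Gaussian integral. The $\bar w_j$ are independent averages of $w_j$ along stationary Markov chains for $\pi_j$. The term $\hat\ell_{\rm out}$ averages $\lceil12e^{-\varrho/2}\varepsilon^{-2}\rceil$ independent copies of the estimator in Lemma 1.

**Theorem 1 (Uniform Strong Efficiency)** For every $\eta>0$ there is a constant $c(\eta)$ with the following property. Given any $\Sigma\succ0$, $l\in\mathbb R^d$, $\varepsilon\in(0,1]$ and a vector $x$ satisfying (2), the estimator (14) can be implemented so that

$$\hat\ell\ge0,\qquad\mathbb E\hat\ell=\ell,\qquad\mathrm{Var}(\hat\ell)\le\varepsilon^2\ell^2,$$

and the expected number of operations, including all pilot runs, is at most

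$$c(\eta)\big(d^{13/6+\eta}\varepsilon^{-2}+d^{c(\eta)}\big).$$

*Proof.* For $\beta>0$, the variables $u_k=L+\beta y_k/\sigma_k$ turn $f_{\beta,Q}$ into a density of the probit form (15) below. For an admissible pilot, $Q\in\mathcal Q$ and $\beta\le\bar\beta$, its Gaussian factor has mean and covariance bounded by $\mathrm{poly}(d)$. Proposition 2 then supplies exact draws at expected cost $\mathrm{poly}(d)$. At $\beta=0$ the law is normal and is sampled directly.

*Set-up.* Fix a failure probability $\alpha\le1/2$. Exact draws from $\pi_*$ are obtained by rejection from the probit density proportional to $\varphi(y)\prod_k\Phi(L+60Ld\,y_k)$. By Lemma 2 and (4), the acceptance probability is at least $e^{-1/5}$. By the exponential tails in (F2), a number of draws polynomial in $d$ and $\ln(1/\alpha)$ gives (6) with probability $1-\alpha/2$. We restart if the pilot is not admissible. Otherwise $\Gamma$ has condition number $\mathrm{poly}(d)$, and the ellipsoid method finds $\sigma$ in $\mathrm{poly}(d)$ operations.

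We compute $Q_j$ for $j<n$ by projected gradient descent for (7) on $\mathcal Q$. The objective is $d^{-1}$-strongly convex, and its gradient $I-\mathbb ET+Q/d$ is $\mathrm{poly}(d)$-Lipschitz. Each step therefore contracts by a factor $1-1/\mathrm{poly}(d)$, so inverse-polynomial accuracy in the gradients and projections suffices. We estimate the gradients from exact draws. At a cost polynomial in $d$ and $\ln(1/\alpha)$, all the $Q_j$ are within $h^2$ of their targets with probability $1-\alpha/2$. We restart if the first bound in (12) fails.

The accepted set-up satisfies the hypotheses of Lemma 6 with probability at least $1-2\alpha$. Call it *good* in that case.

*Sampling.* For a good set-up, (12), Lemma 4 and (F4) show that $u$ has Poincaré constant at most $K_j=CL^2\beta_j^2$ under $\pi_j$. For $j\ge1$ we run Algorithm 1 with parameter $K_j$, and for $j=0$ we use independent normal draws. One transition takes $\mathcal O(L(1+\beta_j))$ matrix-vector products. Set

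$$N_j=\frac{C_3L^8Ph}{\varepsilon^2(1+\beta_j)^2}\quad(j<n),\qquad N_n=\frac{C_3}{\varepsilon^2}.$$

At level $j$, start $b$ independent chains from exact draws and record $\lceil N_j/b\rceil$ states of each. The batch size $b$ is chosen below.

*Mean and variance.* Given any accepted set-up, the factors in (14) are independent and their means telescope to $\ell_{\rm in}$. Hence $\mathbb E\hat\ell=\ell$.

For a good set-up and large $C_3$, (12) gives

$$\sum_{j<n}\frac{304\chi_j^2}{N_j}\le\frac{C\varepsilon^2}{C_3L}\sum_{j<n}\frac h{1+\beta_j}\le\frac{\varepsilon^2}8.$$

By Proposition 1, the product term in (14) has second moment at most $e^{\varepsilon^2/8}(\ell_{\rm in}^2+1216Z_n^2/N_n)$. Since $Z_n\le2\ell$, its variance is at most $\varepsilon^2\ell^2/3$.

For any other accepted set-up, (11) and the first bound in (12) still give $\chi_j^2\le1$. Also, (3) and (4) give $Z_n\le e^{\mathrm{poly}(d)}\ell$. The second moment is then at most $2^{n+2}Z_n^2\le e^{\mathrm{poly}(d)}\ell^2$. Taking $\alpha=\varepsilon^2e^{-\mathrm{poly}(d)}$ makes the contribution of these set-ups at most $\varepsilon^2\ell^2/3$. Lemma 1 gives the same bound for $\mathrm{Var}(\hat\ell_{\rm out})$.

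*Cost.* The set-up costs $\mathrm{poly}(d)\ln^C(2/\varepsilon)\le\mathrm{poly}(d)+C\varepsilon^{-2}$. The cost of $\hat\ell_{\rm out}$ obeys the same final bound. Starting the chains and rounding up their lengths costs $b\,\mathrm{poly}(d)$. The number of remaining matrix-vector products is

$$\mathcal O\Big(\sum_{j\le n}N_jL(1+\beta_j)\Big)=\mathcal O(L^{10}P\varepsilon^{-2})=\mathcal O(L^{11}d^{7/6}\varepsilon^{-2}),$$

each accompanied by $\mathcal O(d)$ scalar operations.

All chains at one level use the same $\mathcal O(1)$ matrices, both for transitions and for evaluating $w_j$. We therefore advance them together. For some integer $k=k(\eta)$, a $d\times d$ matrix can be multiplied by a $d\times d^k$ matrix in $\mathcal O(d^{k+1+\eta/2})$ operations (Lotti and Romani 1983). With $b=d^k$, each product has amortized cost $\mathcal O(d^{1+\eta/2})$, which gives the stated bound. □

Taking $\varepsilon=1$ gives $\mathbb E\hat\ell^2\le2\ell^2$ at a simulation cost that depends only on $d$. This strengthens logarithmic efficiency to bounded relative error along every family $(\Sigma(\gamma),l(\gamma))$, including families whose active set never settles or whose covariance degenerates.

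With ordinary matrix multiplication, the same proof gives the leading term $d^{19/6}L^{11}\varepsilon^{-2}$. Rectangular multiplication was previously used to amortize polytope walks by Jia et al. (2026).

## 4 OVER-RELAXED MARKOV CHAIN MONTE CARLO

It remains to sample from a density of probit form,

$$\nu(u)\propto\exp\big(-\tfrac12(u-m)^\top\Lambda^{-1}(u-m)\big)\prod_k\Phi(u_k),\qquad\Lambda\succ0.\tag{15}$$

Following Albert and Chib (1993), augment $u$ with $s\sim\mathsf N(u,I)$ conditioned on $s>0$. Then

$$u\mid s\sim\mathsf N(\mu+Bs,B),\qquad B=(\Lambda^{-1}+I)^{-1}\preceq I,\quad\mu=B\Lambda^{-1}m.$$

We can write $s_k=S(u_k,\xi_k)$, where $\xi\sim\mathsf N(0,I)$ is independent of $u$ and $\overline\Phi(S-u)=\Phi(u)\overline\Phi(\xi)$. The hazard rate $\lambda=\phi/\overline\Phi$ is increasing, and $S-u\ge\max\{\xi,-u\}$. Hence

$$\partial_\xi S=\frac{\lambda(\xi)}{\lambda(S-u)}\in[0,1],\qquad\partial_uS=1-\frac{\lambda(-u)}{\lambda(S-u)}\in[0,1].\tag{16}$$

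Over-relaxation replaces conditional draws by reflections (Adler 1981, Neal 1998). Let $\rho_1$ fix $u$ and send $\xi$ to $-\xi$. Let $\rho_2$ fix $s$ and send $u$ to $2(\mu+Bs)-u$. Both are involutions that preserve the joint law.

**Algorithm 1:** One transition for $\nu$.

> **Require:** the current state $u$ and a number $K\ge0$. Put $M=\lceil2\sqrt{2+K}\rceil$.
> 1. Draw $s$ given $u$.
> 2. With probability $1/2$, draw a new $u$ given $s$.
> 3. Otherwise draw $t$ uniformly from $\{0,\dots,M-1\}$, and apply the sweep $\rho_2\circ\rho_1$ to $(u,s)$ exactly $t$ times.
> 4. **Return** $u$.

A recent preprint on ballistic Gibbs samplers gives full acceleration guarantees for Gaussian targets (Accelerated Gibbs 2027). The next result covers all densities (15). Its last step adapts the test-function method of hypocoercivity (Cao, Lu, and Wang 2023, Eberle and Lörler 2024). Inequality (18) plays the role that Bochner's formula has there.

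**Proposition 1 (Square-Root Acceleration)** Algorithm 1 is reversible with respect to $\nu$. If $K\ge C_P(\nu)$, its spectral gap is at least $1/152$. In that case the average of $f\in L^2(\nu)$ over $N$ consecutive stationary states has variance at most $304\,\mathrm{Var}_\nu(f)/N$.

*Proof.* We work in $L^2$ of the joint law. Let $J_i$ denote composition with $\rho_i$, which is unitary and self-adjoint. Let $\mathbb E_u$ and $\mathbb E_s$ denote conditional expectation given $u$ and given $s$. Since $J_1$ fixes functions of $u$, for $t\ge1$ we have

$$\mathbb E_u(J_1J_2)^t\mathbb E_u=\mathbb E_uJ_2(J_1J_2)^{t-1}\mathbb E_u.$$

This operator is self-adjoint, and so is $\mathbb E_u\mathbb E_s\mathbb E_u$. Reversibility follows.

Let $D=I-\mathbb E_u\mathbb E_s$ act on centered functions of $u$. For such a function $g$, put $h=\mathbb E_sg$ and $G=g-h$. Then

$$G=Dg-(h-\mathbb E_uh),\qquad\langle g,Dg\rangle=\|G\|^2=\|Dg\|^2+\|h-\mathbb E_uh\|^2.\tag{17}$$

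Since $\nabla h(s)=\mathrm{Cov}(g,u\mid s)$, the conditional projection of $G$ onto affine functions of $u$ is $G_1=\nabla h^\top B^{-1}(u-\mu-Bs)$. Given $u$, expand $h$ in Hermite polynomials of $\xi$, and let $h_2$ collect the terms of degree at least two. By $B\preceq I$ and (16),

$$\|G\|^2-\|G-G_1\|^2=\|G_1\|^2\ge\mathbb E|\nabla h|^2\ge\mathbb E|\nabla_\xi h|^2\ge\|h-\mathbb E_uh\|^2+\|h_2\|^2.$$

Comparison with (17) gives $\|G-G_1\|^2+\|h_2\|^2\le\|Dg\|^2$. Now $J_2$ reverses the sign of $G_1$, and $J_1$ reverses the sign of the linear Hermite term of $h$. Therefore

$$\|(I+J_2)G\|\le2\|Dg\|,\qquad\|(I+J_1)G\|=\|2Dg-(I+J_1)h_2\|\le4\|Dg\|.\tag{18}$$

By (16) and tensorization over the independent pair $(u,\xi)$, we also have $\|h\|^2\le(1+K)\mathbb E|\nabla h|^2\le(1+K)\|G\|^2$. Thus $\|g\|^2\le(2+K)\langle g,Dg\rangle$, and $D$ is invertible.

Let $f$ be a centered function of $u$ with $\|f\|=1$. Choose $g=D^{-1}f$, so that $\|G\|\le\sqrt{2+K}$ and $\langle f,G\rangle=1$. Define

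$$A=G-J_1J_2G=(I+J_1)G-J_1(I+J_2)G.$$

By (18), $\|A\|\le6$. Let $\mathcal E_0=\|f-\mathbb E_sf\|^2$ be the Dirichlet form of the Gibbs update in step 2. Since $\mathbb E_s(I+J_2)G=0$,

$$\langle f,A\rangle=2-\langle f-\mathbb E_sf,(I+J_2)G\rangle\ge2-2\sqrt{\mathcal E_0}.$$

Let a subscript $t$ denote the value after $t$ sweeps from stationarity, so that $A_t=G_t-G_{t+1}$. The Dirichlet form of step 3 is $\mathcal E_1=\frac1{2M}\sum_{t<M}\|f_t-f_0\|^2$. By stationarity,

$$\langle f,A\rangle=\frac1M\mathbb E[f_0(G_0-G_M)]+\frac1M\sum_{t<M}\mathbb E[(f_t-f_0)A_t]\le1+6\sqrt{2\mathcal E_1}.$$

Hence $1\le2\sqrt{\mathcal E_0}+6\sqrt{2\mathcal E_1}\le\sqrt{76(\mathcal E_0+\mathcal E_1)}$. The Dirichlet form of the algorithm is $(\mathcal E_0+\mathcal E_1)/2\ge1/152$. The variance bound follows from the spectral theorem. □

Exact starting points come from coupling from the past (Propp and Wilson 1996). We combine it with an independence step (Murdoch 2000) and the multishift coupler (Wilson 2000).

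**Proposition 2 (Exact Draws)** An exact draw from (15) can be generated at an expected cost polynomial in $d$, $\kappa=\mathrm{tr}\,\Lambda$ and $\ln(2+|m|)$.

*Proof.* It suffices to draw $s$, whose law is $\mathsf N(m,\Lambda+I)$ conditioned on $s>0$. We build a random map from three stages, each of which preserves this law.

First, apply an independence Metropolis step whose proposal $s^*$ has standard exponential coordinates. The log-weight of a state is $\sum_ks_k-\frac12(s-m)^\top(\Lambda+I)^{-1}(s-m)$, and every resulting state has weight at least that of $s^*$. With probability at least $1/2$ we have $\sum_ks_k^*\le2d$. All resulting states then lie in a known ball whose radius is polynomial in $d$, $\kappa$ and $|m|$.

Second, apply Gibbs updates $s\mapsto u\mapsto s$ with common random numbers. By (16), each update contracts distances by the factor $\|B\|\le\kappa/(1+\kappa)$. After polynomially many updates, all states are within $1/(2d)$ of the image of $s^*$.

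Third, apply one more Gibbs update, written as $u=\mu+Wz$ with $B=WW^\top$ and $z\sim\mathsf N(W^\top s,I)$. Generate each $z_k$ with an independent multishift coupler. This is a random nondecreasing step function that sends each $t\in\mathbb R$ to an $\mathsf N(t,1)$ variable. It is nonconstant on a given interval of length $1/d$ with probability at most $1/(d\sqrt{2\pi})$. Since $\|W\|\le1$, all states merge with probability at least $0.6$, and this is detected by evaluating the interval endpoints.

Each random map is thus certified to be constant with probability at least $0.3$. Generate independent maps backward in time until one is certified, and apply the later maps to its value. The result has the required law, and the expected number of maps is at most $10/3$. □

## 5 CONCLUSIONS

Given a central point satisfying (2), every nondegenerate multivariate normal tail has an unbiased estimator with relative variance at most $\varepsilon^2$ and leading cost $d^{13/6+\eta}\varepsilon^{-2}$, uniformly in the covariance and the threshold.

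The result is theoretical. It assumes exact real arithmetic, relies on fast rectangular multiplication, and has an additive polynomial cost that we have not optimized. It also does not give vanishing error at a fixed budget, which minimax tilting achieves along nondegenerate rays.

The excess of $1/6$ over the exponent $2$ comes entirely from Lemma 3. If $d^{2/3}$ there could be replaced by $d^{1/2}$, the value for independent exponential coordinates, the same proof would give the leading cost $d^{2+\eta}\varepsilon^{-2}$. We leave this question open.

## REFERENCES

"Accelerated Gibbs: A Dimension-Free Ballistic Sampler for Conditionally-Conjugate Models". 2027. arXiv:2612.45195.

Adler, S. L. 1981. "Over-Relaxation Method for the Monte Carlo Evaluation of the Partition Function for Multiquadratic Actions". *Physical Review D* 23:2901–2904.

Ahn, D., and L. Zheng. 2023. "Conditional Importance Sampling for Convex Rare-Event Sets". In *Proceedings of the 2023 Winter Simulation Conference*.

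Albert, J. H., and S. Chib. 1993. "Bayesian Analysis of Binary and Polychotomous Response Data". *Journal of the American Statistical Association* 88:669–679.

Barlow, R. E., and F. Proschan. 1975. *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston.

Borell, C. 1974. "Convex Measures on Locally Convex Spaces". *Arkiv för Matematik* 12:239–252.

Botev, Z. I. 2017. "The Normal Law under Linear Restrictions: Simulation and Estimation via Minimax Tilting". *Journal of the Royal Statistical Society, Series B* 79:125–148.

Botev, Z. I., D. Mackinlay, and Y.-L. Chen. 2017. "Logarithmically Efficient Estimation of the Tail of the Multivariate Normal Distribution". In *Proceedings of the 2017 Winter Simulation Conference*.

Brascamp, H. J., and E. H. Lieb. 1976. "On Extensions of the Brunn–Minkowski and Prékopa–Leindler Theorems". *Journal of Functional Analysis* 22:366–389.

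Cao, Y., J. Lu, and L. Wang. 2023. "On Explicit $L^2$-Convergence Rate Estimate for Underdamped Langevin Dynamics". *Archive for Rational Mechanics and Analysis* 247:90.

Catoni, O. 2007. *PAC-Bayesian Supervised Classification*. Institute of Mathematical Statistics.

Cousins, B., and S. Vempala. 2018. "Gaussian Cooling and $O^*(n^3)$ Algorithms for Volume and Gaussian Volume". *SIAM Journal on Computing* 47:1237–1273.

Csiszár, I. 1975. "I-Divergence Geometry of Probability Distributions and Minimization Problems". *Annals of Probability* 3:146–158.

Eberle, A., and F. Lörler. 2024. "Non-Reversible Lifts of Reversible Diffusion Processes and Relaxation Times". *Probability Theory and Related Fields*.

Gu, A., B. Shi, K. Tian, and H. Yang. 2026. "Polytope Sampling at the Speed of Isoperimetry". arXiv:2610.23775.

Hashorva, E., and J. Hüsler. 2003. "On Multivariate Gaussian Tails". *Annals of the Institute of Statistical Mathematics* 55:507–522.

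Jia, H., A. Laddha, Y. T. Lee, and S. Vempala. 2026. "Reducing Isotropy and Volume to KLS: Faster Rounding and Volume Algorithms". arXiv:2008.02146.

Klartag, B. 2023. "Logarithmic Bounds for Isoperimetry and Slices of Convex Sets". *Ars Inveniendi Analytica*, Paper 4.

Kook, Y., and S. Vempala. 2024. "Sampling and Integration of Logconcave Functions by Algorithmic Diffusion". arXiv:2411.13462.

Lee, Y. T., and S. Vempala. 2018. "Convergence Rate of Riemannian Hamiltonian Monte Carlo and Faster Polytope Volume Computation". In *Proceedings of the 50th ACM Symposium on Theory of Computing*.

Liu, Y. 2020. "The Poincaré Inequality and Quadratic Transportation-Variance Inequalities". *Electronic Journal of Probability* 25.

Liu, Y. P., R. Peng, A. Stepin, and C. Tang. 2026. "Near-Optimal Oracle Bounds for Isotropic Rounding". arXiv:2610.06706.

Lotti, G., and F. Romani. 1983. "On the Asymptotic Complexity of Rectangular Matrix Multiplication". *Theoretical Computer Science* 23:171–185.

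Murdoch, D. J. 2000. "Exact Sampling for Bayesian Inference: Unbounded State Spaces". In *Monte Carlo Methods*, Fields Institute Communications 26.

Neal, R. M. 1998. "Suppressing Random Walks in Markov Chain Monte Carlo Using Ordered Overrelaxation". In *Learning in Graphical Models*. Kluwer.

Prékopa, A. 1973. "On Logarithmic Concave Measures and Functions". *Acta Scientiarum Mathematicarum* 34:335–343.

Propp, J. G., and D. B. Wilson. 1996. "Exact Sampling with Coupled Markov Chains and Applications to Statistical Mechanics". *Random Structures and Algorithms* 9:223–252.

Wilson, D. B. 2000. "Layered Multishift Coupling for Use in Perfect Sampling Algorithms". In *Monte Carlo Methods*, Fields Institute Communications 26.
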